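# Sparse but Incoherent: The Role of the Norm Bound in Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dictionary learning asks for a factorization $X\approx AY$ of a $d\times n$ matrix in which $A$ has $m\ll n$ columns (atoms) and $Y$ has $k$-sparse columns. Bhaskara and Tai gave a greedy bi-criteria algorithm that needs no incoherence or randomness. Its guarantees depend polynomially on a bound $\Lambda$ on the squared norms of the promised coefficient vectors. Since the algorithm chooses its own atoms, one might hope that a somewhat larger dictionary always makes large coefficients unnecessary.

We show that it does not. We construct sign matrices that have the restricted isometry property of order $d/\mathrm{polylog}\,d$, although every column is an exact combination of $2\log_2 d+1$ atoms from a dictionary of size at most $n/d^{50}$. With bounded coefficients and up to $n/d$ atoms, explaining 1% of such a matrix requires sparsity $d/\mathrm{polylog}\,d$. More generally, the sparsity $k\Lambda$ that the greedy algorithm reaches with an exact subroutine is optimal among bounded-coefficient solutions, up to logarithms, whenever $k\ge 2\log_2\Lambda$. Even with $m^{1+\theta}$ atoms, sparsity $k^{\Omega(1/\theta)}$ can be necessary. These bounds are unconditional and do not depend on running time.

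## 1 Introduction

Sparse coding goes back to Olshausen and Field (1997), who proposed that natural signals are short combinations of a fixed set of patterns. Given signals $x_1,\dots,x_n\in\mathbb R^d$, arranged as the columns of $X$, the task is to find a small dictionary $A$ and a column-sparse matrix $Y$ with $X\approx AY$. Most algorithms with proofs recover a hidden dictionary, assuming that it is well conditioned and that the coefficients are random (Spielman et al., 2012; Arora et al., 2014).

Bhaskara and Tai (2019) asked instead for any good compression of $X$. Suppose that $m$ atoms and sparsity $k$ suffice. Their algorithm builds a dictionary one atom at a time, using a subroutine for what they call the *threshold correlation* problem. With an exact subroutine, it comes within $\varepsilon\|X\|_F^2$ of the promised error using $O(m\Lambda/\varepsilon)$ atoms and sparsity $O(k\Lambda/\varepsilon^2)$. With their polynomial-time subroutine, the sparsity bound is squared. The only assumption left is the bound $\Lambda$ on the promised coefficients.

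We ask whether this last assumption is needed. Bhaskara and Tai support it with a planar example, in which two nearly parallel atoms span a signal that correlates with neither. This shows that the *promised* atoms can be useless to a greedy algorithm. But the algorithm may use other atoms, and in the plane any orthonormal basis will do. A real obstruction must be a sparse data set for which *every* dictionary of moderate size is useless.

We construct such data sets. They are exactly sparse, yet every small set of columns is nearly orthonormal after scaling, as if the signals were random. All of their compressibility comes from cancellation between large terms.

### 1.1 Problem formulation and motivation

**The promise.** Our instances satisfy the hypothesis of Bhaskara and Tai with zero error.

**Definition 1.** A matrix $X$ is *$(m,k,\Lambda)$-representable* if $X=A^*Y^*$, where $A^*$ has $m$ unit columns and each column $Y_i^*$ is $k$-sparse with $\|Y_i^*\|^2\le\Lambda\|x_i\|^2$.

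**The cost of a solution.** Our lower bounds concern one quantity that accounts for both the number and the size of the coefficients.

**Definition 2.** A *solution* for $X$ is a pair $(A',Y')$ in which $A'$ has unit columns. Its *error* and its *cost* are, respectively,
$$\frac{\|X-A'Y'\|_F^2}{\|X\|_F^2}\qquad\text{and}\qquad\frac{\sum_i\|Y'_i\|_1^2}{\|X\|_F^2}.$$

Suppose the columns of $Y'$ are $k'$-sparse, and put $\Lambda'=\|Y'\|_F^2/\|X\|_F^2$. By Cauchy–Schwarz, the cost is at most $k'\Lambda'$. A lower bound on the cost therefore applies to three familiar kinds of method.

- *Greedy pursuit.* The algorithm of Bhaskara and Tai replaces a residual $z$ by $z-\langle z,v\rangle v$ for a unit vector $v$, and records the coefficient $\langle z,v\rangle$. Each step lowers $\|z\|^2$ by the square of that coefficient. Hence $\Lambda'\le1$, whatever the subroutine, the threshold and the number of iterations. Its sparsity is thus at least its cost.
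- *Well-conditioned dictionaries.* If the error is at most 1 and the atoms used for each signal have least singular value at least $\sigma$, then $\Lambda'\le4/\sigma^2$.
- *$\ell_1$ sparse coding.* A constraint $\|Y'_i\|_1\le L\|x_i\|$ bounds the cost by $L^2$.

**Threshold correlation.** For vectors $z_1,\dots,z_n$ in the unit ball, the $\tau$-TC problem (with unit weights) asks for a unit vector $v$ that maximizes
$$\sum_{i:\ \langle v,z_i\rangle^2\ge\tau}\langle v,z_i\rangle^2 .$$
The key lemma of Bhaskara and Tai says that, as long as the excess error is at least $\varepsilon$, the residuals have a large optimum at $\tau=\varepsilon^2/(16k\Lambda)$. Their sparsity bound is of order $1/\tau$, so it is natural to ask whether this threshold can be raised.

### 1.2 Our results

Logarithms are to base 2. We say that $X\in\{\pm1\}^{d\times n}$ has the *restricted isometry property (RIP) of order $s$* if
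$$\tfrac12\|y\|^2\le\tfrac1d\|Xy\|^2\le\tfrac32\|y\|^2\quad\text{for all $s$-sparse }y.$$
Our main result is the following construction.

**Theorem 3.** *There is an absolute constant $c>0$ for which the following holds. Let $q\ge2$ and $\ell,h,p\ge1$ be integers, and put*
$$d=hq^\ell,\qquad k=h\bigl(1+\ell q(q-1)\bigr),\qquad \Lambda=16q^\ell .$$
*Then there are integers $m,n,s$ with*
$$m\,d^{50p}\le m^{1+1/(6\ell)}\le \frac nd,\qquad n\le d^{720p\ell},\qquad s\ge\frac{c\,d}{p\,\ell\log^4d},\tag{1}$$
*and a matrix $X\in\{\pm1\}^{d\times n}$ such that*

*(a) $X$ is $(m,k,\Lambda)$-representable;*

*(b) $X$ has the RIP of order $s$;*

*(c) every solution with at most $n/d$ atoms and error $\gamma\le1$ has cost at least $(1-\sqrt\gamma)^2s/3$.*

The case $q=2$, $h=p=1$ has $k=2\log d+1$. The standard basis represents any sign matrix at cost $d$. For this $X$, part (c) says that $n/d$ atoms improve on the standard basis by a factor of at most $O(\log^5d)$, even if error $0.99$ is allowed.

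Varying $h$ gives the optimal joint dependence on $k$ and $\Lambda$.

**Corollary 4.** *Fix an integer $p\ge1$. For every $\Lambda\ge32$ and every integer $k\ge2\log\Lambda$, there is an $(m,k,\Lambda)$-representable matrix with $(k\Lambda)^{O(\log\Lambda)}$ columns for which every solution with at most $m(k\Lambda)^p$ atoms and error at most $0.99$ has cost*
$$\Omega\!\left(\frac{k\Lambda}{\log^6(k\Lambda)}\right).$$

This is tight up to the logarithms, because the promised solution has cost at most $k\Lambda$. For constant $\varepsilon$, it also matches the sparsity $O(k\Lambda)$ of the greedy algorithm with an exact subroutine. Taking $\Lambda=2^{k/2}$ shows that bounded coefficients can force sparsity exponential in $k$.

Varying $q$ instead gives instances of polynomial size that withstand a polynomially larger dictionary.

**Corollary 5.** *Fix $\theta\in(0,1/6]$ and let $\ell=\lfloor1/(6\theta)\rfloor$. For every integer $k\ge4\ell$, there is an $(m,k,O(k^{\ell/2}))$-representable matrix with at most $k^{360\ell^2}$ columns for which every solution with at most $m^{1+\theta}$ atoms and error at most $0.99$ has cost $\Omega(k^{\ell/2}/\log^4k)$.*

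*In particular, there is no constant $C$ such that exactly $k$-sparse data always have a solution with $m\,k^Cn^{o(1)}$ atoms, error at most $0.99$ and cost $k^Cn^{o(1)}$.*

Finally, the threshold in the key lemma of Bhaskara and Tai has the right dependence on all of $\varepsilon$, $k$ and $\Lambda$.

**Corollary 6.** *Fix an integer $p\ge1$. Let $0<\varepsilon<1$ and $\Lambda\ge32$, let $k\ge2\log(\Lambda/\varepsilon)$ be an integer, and put $K=k\Lambda/\varepsilon$. There is an $(m+1,k+1,\Lambda+1)$-representable matrix with $n\ge mK^p$ unit columns and the following property. After one of its atoms is projected out, the error is $\varepsilon$, and the residuals have $\tau$-TC optimum at most $3\varepsilon/2$ for some*
$$\tau=O\!\left(\frac{\varepsilon^2\log^6K}{k\Lambda}\right).$$

Each residual has squared norm $\varepsilon$. So at this threshold, no atom does much better than a copy of a single residual. At a threshold smaller by a polylogarithmic factor, the lemma of Bhaskara and Tai guarantees the value $\Omega(\varepsilon^2n/(m\Lambda))$.

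**Aside: what is not ruled out.** These results concern the existence of solutions, and they are not computational hardness results. They leave open whether an efficient algorithm can avoid $\Lambda$ by returning large coefficients of its own. Such an algorithm would have to compress RIP matrices, for which no single atom is useful (Lemma 13). Our results also do not address the gap between $k\Lambda$ and $(k\Lambda)^2$, which comes from solving $\tau$-TC approximately.

### 1.3 Related work

For a *fixed* dictionary, the tradeoff between sparsity and coefficient norm is well studied; see Shalev-Shwartz et al. (2010). Vainsencher et al. (2011) showed that, without a conditioning assumption, arbitrarily close dictionaries can have very different sparse approximation errors. Tillmann (2015) proved computational hardness for dictionary learning. None of these results excludes a larger, better conditioned dictionary for the same data.

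The closest earlier question that we know of is due to Kelner et al. (2023), in the setting of sparse regression. They consider the least number of vectors needed so that every sparse combination of given features correlates well with one of them, and they ask how large this number can be. For $m$ features and correlation $k^{-C}$, Theorem 3 and Lemma 13 give a lower bound of $m^{1+\Omega(1/C)}$ for each fixed $C\ge1$.

An exact sparse factorization is the same thing as a static linear data structure (Dvir et al., 2019). In such linear models, lower bounds that assume small coefficients have a long history (Morgenstern, 1973; Larsen, 2014).

Our construction takes its starting idea from the data structure of Alman and Vassilevska Williams (2026), which is built on an identity of Schönhage (1981). For $N\ge D^{18}$, they preprocess an $N\times D$ by $D\times N$ matrix product in time $O(N^2/D^{0.063})$ and then return any entry in time $O(D^{0.437})$. They obtain smaller query exponents with smaller savings. We borrow the plan of writing an output as products whose factors are shared by many outputs, corrected by a few stored partial sums. We use a different and elementary identity, which is not a matrix multiplication algorithm. It gives logarithmic sparsity, a saving larger than any prescribed power of $d$, and independent rows, from which the RIP follows. The set pairs in it are cross-intersecting in the sense of Bollobás (1965).

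## 2 Preliminaries and overview

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. For a set $S$ of column indices, $X_S$ is the corresponding submatrix. For a sign matrix $\Phi$ with $d$ rows, let
$$\delta_s(\Phi)=\max_{1\le|S|\le s}\bigl\|\tfrac1d\Phi_S^\top\Phi_S-I\bigr\| .$$
The RIP of order $s$ is the statement $\delta_s\le1/2$. It survives the deletion of columns, and $\delta_1=0$ always.

We use the theorem of Rudelson and Vershynin (2008) on matrices with bounded independent rows. The form below is a special case of Vershynin (2012, Theorem 5.71). The rows need not be identically distributed.

**Fact 7.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $2\le d\le N$. Let $\Phi\in\{\pm1\}^{d\times N}$ have independent rows, each row $\phi$ satisfying $\mathbb E\,\phi\phi^\top=I_N$. If $1\le s\le c_0d/(\log N\log^3d)$, then $\mathbb E\,\delta_s(\Phi)\le1/8$.*

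### 2.2 Paper outline

Section 3 gives the construction and proves parts (a) and (b) of Theorem 3. Section 4 shows that the RIP forces a large cost, which gives part (c), and then derives the corollaries. Section 5 shows that there are no comparably small examples with $k=2$. Two routine proofs are in the appendices.

## 3 Construction and analysis

**Construction outline.** The idea can be seen with two rows. Index the columns by triples $(w_1,w_2,b)$, and let
$$x=\bigl(f_1(w_1)\,g_1(w_2,b),\ \ f_2(w_2)\,g_2(w_1,b)\bigr),$$
where the four functions are tables of random signs. Each entry depends on the whole index, so different columns are uncorrelated. On the other hand,
$$x=(g_1+g_2)\cdot(f_1,f_2)-(f_1g_2,\ 0)-(0,\ f_2g_1).$$
The three vectors on the right do not depend on $b$, $w_2$ and $w_1$, respectively. Each is therefore shared by many columns and can serve as an atom.

**Analysis.** With $D$ rows, the same identity has $D(D-1)$ cross terms. The main point is to arrange that these fall into very few groups, where all terms in a group ignore a common part of the index. The sum of a group is then a single atom. The RIP will follow because the rows use independent tables.

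Fix $q,\ell,h,p$ as in Theorem 3, and put
$$D=q^\ell,\qquad r=60p\lceil\log d\rceil,\qquad N=2^{5\ell r+r}.$$
We need a family of sets with large pairwise differences. The proof is in Appendix A.

**Lemma 8.** *There are sets $U_1,\dots,U_q\subseteq[5r]$ with $|U_{a'}\setminus U_a|\ge r$ for all $a\ne a'$.*

Let $P=[\ell]\times[5r]$. For a word $i\in[q]^\ell$, define
$$U(i)=\{(t,u)\in P: u\in U_{i_t}\},\qquad V(i)=P\setminus U(i).$$

> **Construction 1.** The $N$ columns are indexed by the pairs $(w,b)$ with $w\in\{0,1\}^P$ and $b\in\{0,1\}^r$.
>
> 1. For each $i\in[q]^\ell$, choose uniformly random functions
> $$f_i:\{0,1\}^{U(i)}\to\{\pm1\},\qquad g_i:\{0,1\}^{V(i)}\times\{0,1\}^r\to\{\pm1\},$$
> all independent. Write $f_i(w)$ for $f_i(w|_{U(i)})$ and $g_i(w,b)$ for $g_i(w|_{V(i)},b)$.
> 2. A *block* is the $D\times N$ matrix whose entry in row $i$ and column $(w,b)$ is $f_i(w)\,g_i(w,b)$.
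> 3. Let $\Phi\in\{\pm1\}^{d\times N}$ consist of $h$ independent blocks, stacked vertically.

### 3.1 Decomposition lemma

For distinct $i,j\in[q]^\ell$, let $t$ be the first position in which they differ. We call $(t,i_t,j_t)$ the *type* of the ordered pair $(i,j)$. There are $\ell q(q-1)$ types. Within one block, define a scalar $G(w,b)$, a vector $f(w)\in\mathbb R^D$, and a vector $z^\sigma(w,b)\in\mathbb R^D$ for each type $\sigma$, by
$$G(w,b)=\sum_jg_j(w,b),\qquad f(w)_i=f_i(w),\qquad z^\sigma(w,b)_i=f_i(w)\sum_{j:\ (i,j)\text{ has type }\sigma}g_j(w,b).$$

**Lemma 9.** *Column $(w,b)$ of the block equals*
$$G(w,b)\,f(w)-\sum_\sigma z^\sigma(w,b).\tag{2}$$
*Moreover, for each type $\sigma$ there is a set $T_\sigma\subseteq P$ of size $r$ such that $z^\sigma(w,b)$ does not depend on the bits of $w$ in $T_\sigma$.*

*Proof.* For each $j\ne i$, the pair $(i,j)$ has exactly one type. So entry $i$ of (2) is
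$$f_i\sum_jg_j-f_i\sum_{j\ne i}g_j=f_ig_i.$$

For $\sigma=(t,a,a')$, let $T_\sigma$ be any $r$-element subset of $\{t\}\times(U_{a'}\setminus U_a)$. It exists by Lemma 8. Suppose that $(i,j)$ has type $\sigma$. Since $i_t=a$, the set $T_\sigma$ is disjoint from $U(i)$, so $f_i$ does not read it. Since $j_t=a'$, we have $T_\sigma\subseteq U(j)$. Thus $T_\sigma$ is disjoint from $V(j)$, and $g_j$ does not read it either. Every entry of $z^\sigma$ is a sum of such products $f_ig_j$. ∎

This gives the dictionary. The next lemma counts its atoms and bounds the coefficients.

**Lemma 10.** *We can write $\Phi=A^*Y$, where $A^*$ has $m=k\,2^{5\ell r}$ unit columns and each column of $Y$ is $k$-sparse with $\mathbb E\|Y_{(w,b)}\|^2\le2Dd$.*

*Proof.* For each block, list the following vectors, padded with zeros outside the block:

- $f(w)$, once for each $w$;
- $z^\sigma(w,b)$, once for each type $\sigma$ and each value of $(w|_{P\setminus T_\sigma},b)$.

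The second family is well defined by Lemma 9. Both $w$ and $(w|_{P\setminus T_\sigma},b)$ consist of $5\ell r$ bits, so the full list has $h(1+\ell q(q-1))2^{5\ell r}=m$ members. Normalize them to obtain $A^*$. A zero vector is replaced by an arbitrary unit vector, which receives coefficient zero.

Applying (2) in each block writes a column of $\Phi$ as a combination of $k$ distinct members of the list. The squared coefficients from one block add up to
$$G(w,b)^2\,\|f(w)\|^2+\sum_\sigma\|z^\sigma(w,b)\|^2 .$$
For fixed $(w,b)$, the $D$ signs $g_j(w,b)$ are independent and uniform. The first term therefore has expectation $D^2$. Likewise, $\mathbb E\,z^\sigma(w,b)_i^2$ is the number of $j$ for which $(i,j)$ has type $\sigma$. Summing over $i$ and $\sigma$ gives $D(D-1)$. Over all $h$ blocks, the expectation is at most $2hD^2=2Dd$. ∎

### 3.2 Restricted isometry

**Lemma 11.** *The rows of $\Phi$ are independent, and each row $\phi$ satisfies $\mathbb E\,\phi\phi^\top=I_N$.*

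*Proof.* Different rows use independent functions. Consider row $i$ of some block, and two distinct columns $(w,b)$ and $(w',b')$. The expected product of the two entries is
$$\mathbb E\bigl[f_i(w)f_i(w')\bigr]\cdot\mathbb E\bigl[g_i(w,b)\,g_i(w',b')\bigr].$$
Since $U(i)\cup V(i)=P$, at least one of $f_i$ and $g_i$ is evaluated at two different arguments, and that factor is zero. The diagonal entries of $\phi\phi^\top$ are 1. ∎

*Proof of Theorem 3, parts (a) and (b).* Let
$$s=\max\bigl\{1,\ \lfloor c_0d/(\log N\log^3d)\rfloor\bigr\}.$$
Note that $s\le d\le N$. If $s>1$, then Lemma 11, Fact 7 and Markov's inequality show that $\delta_s(\Phi)\le1/2$ with probability at least $3/4$. If $s=1$, this holds surely. By Lemma 10 and Markov's inequality, the average of $\|Y_{(w,b)}\|^2$ over the columns is at most $8Dd$ with probability at least $3/4$.

Fix an outcome for which both events hold. At least half of the columns then satisfy $\|Y_{(w,b)}\|^2\le16Dd=\Lambda d$. Let $X$ consist of $n=N/2$ such columns. Each has squared norm $d$, so (a) holds. Part (b) is inherited from $\Phi$.

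It remains to check (1). We have $\log N\le6\ell r\le720p\ell\log d$, which gives the bounds on $n$ and $s$. Since $2^r\ge d^{60p}$,
$$m^{1/(6\ell)}\ge2^{5r/6}\ge d^{50p}.$$
Finally, $k\le h\ell q^2\le d^3\le2^{r/20}$. Hence $m\le2^{5.05\,\ell r}$, and
$$m^{1/(6\ell)}\le2^{11r/12}\le\frac{2^r}{d^5}\le\frac{2^r}{2kd}=\frac n{dm}.\qquad∎$$

Fact 7 is needed only for the sharp order of the RIP. By Lemma 11 and Hoeffding's inequality, with high probability all inner products between distinct normalized columns are $O(\sqrt{\log N/d})$ in absolute value. Gershgorin's theorem then gives order $\Omega(\sqrt{d/\log N})$, which is already enough for a gap exponential in $k$.

## 4 Lower bounds from restricted isometry

In the next two lemmas, $X\in\{\pm1\}^{d\times n}$ has the RIP of order $s$, and $u_i=x_i/\sqrt d$. Since $\|X_S\|^2\le3d/2$ for $|S|\le s$, we have
$$\sum_{i\in S}\langle v,u_i\rangle^2\le\tfrac32\qquad\text{whenever }\|v\|\le1\text{ and }|S|\le s.\tag{3}$$

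### 4.1 The cost of a solution

**Lemma 12.** *Every solution with $m'$ atoms and error $\gamma\le1$ has cost at least*
$$\frac23\cdot\frac{(1-\sqrt\gamma)^2}{m'/n+1/s}.$$

We first derive the remaining bounds on cost from this lemma.

*Proof of Theorem 3, part (c).* If $m'\le n/d$, then $m'/n\le1/d\le1/s$. Now apply Lemma 12. ∎

*Proof of Corollary 4.* Apply Theorem 3 with
$$q=2,\qquad \ell=\lfloor\log(\Lambda/16)\rfloor,\qquad h=\lfloor k/(2\ell+1)\rfloor.$$
The hypotheses give $\ell\ge1$ and $k\ge2\ell+1$, so $h\ge1$ and $h\ge k/(6\ell)$. The resulting matrix has sparsity $h(2\ell+1)\le k$ and norm bound $16\cdot2^\ell\le\Lambda$. Since $2^\ell\ge\Lambda/32$,
$$\frac{k\Lambda}{192\,\ell}\le d\le k\Lambda .$$
In particular $k\Lambda\le192d^2\le d^{10}$, so $m(k\Lambda)^p\le n/d$ by (1). The other two bounds in (1) give $n=(k\Lambda)^{O(\log\Lambda)}$ and $s=\Omega(k\Lambda/\log^6(k\Lambda))$. Part (c) finishes the proof. ∎

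*Proof of Corollary 5.* Apply Theorem 3 with $q=\lfloor\sqrt{k/\ell}\rfloor\ge2$ and $h=p=1$. The sparsity is at most $\ell q^2\le k$. For fixed $\ell$, we have $\Omega(k^{\ell/2})\le d\le k^{\ell/2}$. By (1), $n\le k^{360\ell^2}$ and $m^{1+\theta}\le n/d$. Part (c) gives the stated cost.

For the last assertion, fix an integer $\ell>2C$ and let $k$ grow. Then $n^{o(1)}=k^{o(1)}$, so $k^Cn^{o(1)}$ is eventually smaller than both $d^{50}$ and the lower bound on the cost. By (1), part (c) applies to solutions with $m\,d^{50}$ atoms. ∎

*Proof of Lemma 12.* Let $a_1,\dots,a_{m'}$ be the atoms, and let $\rho_i=\max_j|\langle a_j,u_i\rangle|$. Assign each column to an atom that attains this maximum, and let $n_j$ be the number of columns assigned to $a_j$. Split these columns into $\lceil n_j/s\rceil$ sets of size at most $s$, and apply (3) to each set. This gives
$$\sum_i\rho_i^2\le\frac32\sum_j\Bigl\lceil\frac{n_j}s\Bigr\rceil\le\frac32\Bigl(m'+\frac ns\Bigr).\tag{4}$$

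We now bound the Frobenius inner product $\langle X,A'Y'\rangle$ from both sides. By Cauchy–Schwarz,
$$\langle X,A'Y'\rangle=\|X\|_F^2-\langle X,X-A'Y'\rangle\ge(1-\sqrt\gamma)\|X\|_F^2 .$$
On the other hand, if $L$ denotes the cost, then
$$\langle X,A'Y'\rangle\le\sqrt d\sum_i\rho_i\|Y_i'\|_1\le\sqrt d\,\Bigl(\sum_i\rho_i^2\Bigr)^{1/2}\sqrt L\,\|X\|_F .$$
Since $\|X\|_F^2=nd$, these two bounds give $L\ge(1-\sqrt\gamma)^2\,n/\sum_i\rho_i^2$. Substituting (4) proves the lemma. ∎

### 4.2 The threshold correlation problem

**Lemma 13.** *Let $\tau>3/(2s)$ and $\|v\|\le1$, and put $S=\{i:\langle v,u_i\rangle^2\ge\tau\}$. Then*
$$\sum_{i\in S}\langle v,u_i\rangle^2\le\frac32\qquad\text{and}\qquad|S|\le\frac3{2\tau}.$$

*Proof.* If $S$ contained $s$ indices, then (3) applied to them would give $s\tau\le3/2$. Hence $|S|<s$, and (3) applies to $S$ itself. The bound on $|S|$ follows because each term is at least $\tau$. ∎

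This lemma makes no assumption about coefficients. Consider any method that encodes a signal only when some atom has squared correlation at least $\tau$ with it, where $\tau>3/(2s)$. To encode half of the signals it needs at least $\tau n/3$ atoms, even if it refits all coefficients afterwards.

*Proof of Corollary 6.* Take the matrix from the proof of Corollary 4, with $\Lambda/\varepsilon$ in place of $\Lambda$. It has $n\ge mK^p$ columns and the RIP of order $s=\Omega(K/\log^6K)$. From its normalized columns $u_i$, form the unit vectors
$$\hat x_i=\bigl(\sqrt{1-\varepsilon},\ \sqrt\varepsilon\,u_i\bigr)\in\mathbb R^{d+1}.$$
Add the first coordinate vector $e_1$ to the dictionary. Each $\hat x_i$ is then $(k+1)$-sparse, with squared coefficient norm at most $(1-\varepsilon)+\varepsilon\cdot\Lambda/\varepsilon\le\Lambda+1$.

Projecting out $e_1$ leaves the residuals $(0,\sqrt\varepsilon\,u_i)$, so the error is $\varepsilon$. Let $\tau=2\varepsilon/s$, which is $O(\varepsilon^2\log^6K/(k\Lambda))$. Lemma 13 with threshold $\tau/\varepsilon$ bounds the $\tau$-TC optimum of the residuals by $3\varepsilon/2$. ∎

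## 5 Dictionaries with sparsity two

Corollary 4 assumes $k\ge2\log\Lambda$. For instances of that size, some restriction on $k$ is needed. When $k=2$, as in the planar example of Bhaskara and Tai, a constant factor more atoms always brings the cost down to polylogarithmic.

**Proposition 14.** *If $X$ is $(m,2,\Lambda)$-representable with $m\ge2$, then it has a solution with $O(m)$ atoms, zero error and cost $O(\log^2m)$, whatever the value of $\Lambda$.*

The proof, in Appendix B, adds the edges of a metric spanner to the dictionary.

## Appendix A. Proof of Lemma 8

Choose $U_1,\dots,U_q$ independently and uniformly among the subsets of $[5r]$. For $a\ne a'$, the size of $U_{a'}\setminus U_a$ is binomial with $5r$ trials and mean $5r/4$. By Hoeffding's inequality, it is smaller than $r$ with probability at most
$$\exp\!\Bigl(-\frac{2(r/4)^2}{5r}\Bigr)=e^{-r/40}\le q^{-2},$$
where we used $r\ge60\log q$. There are fewer than $q^2$ ordered pairs, so with positive probability none of them fails. ∎

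## Appendix B. Proof of Proposition 14

We use the spanner theorem of Althöfer et al. (1993). It gives, for every metric space on $M\ge2$ points, a graph with $O(M)$ edges in which any two points are joined by a path of length at most $O(\log M)$ times their distance. Apply it to the atoms of $A^*$ and their negatives. The new dictionary consists of the old atoms and the unit vectors along the edges of this graph.

Write a signal as $x=\alpha u+\beta v$, where $u$ and $v$ are old atoms up to sign. Choose the signs so that the angle $\varphi$ between them is at most $\pi/2$. The component of $x$ orthogonal to $u$ has length $|\beta|\sin\varphi\le\|x\|$. Also,
$$\|v-u\|=\frac{\sin\varphi}{\cos(\varphi/2)}\le\sqrt2\sin\varphi.$$
Thus, in the expression
$$x=(\alpha+\beta)u+\beta(v-u),$$
the second term has norm at most $\sqrt2\|x\|$. By the triangle inequality, $|\alpha+\beta|\le(1+\sqrt2)\|x\|$.

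Now replace $v-u$ by the sum of the edge vectors along a shortest path from $u$ to $v$ in the graph. This represents $x$ exactly, with coefficients of $\ell_1$ norm $O(\log m)\|x\|$. The cost is therefore $O(\log^2m)$. ∎
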